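# A Sharp Threshold for Mixing, Counting and Upper Tails in Positively Weighted Boltzmann Machines of Every Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Boltzmann machines with $n$ units valued in $\{0,1\}$, nonnegative weights of any size, and interactions among at most $k$ units. The order $k$ and a lower bound on the biases are fixed. Each bias $a$ determines an explicit number $q(a)\in(0,1)$. If these numbers sum to at most $1-\delta$ over every interaction, for a fixed $\delta>0$, the alternating Gibbs sampler mixes in $O(\log n)$ steps. If they sum to at most $1$, it mixes in polynomial time. In that case there are also fully polynomial randomized approximation schemes for the partition function and for the upper tail of the interaction polynomial under independent units. For every rational bias profile whose sum exceeds $1$, some weights make mixing exponentially slow, and the two approximation problems are #BIS-hard and NP-hard, respectively.

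## 1. Introduction

A Boltzmann machine specifies a distribution over binary units through a bias for each unit and a weight for each group of interacting units. Training such a model requires samples. These usually come from the alternating Gibbs sampler, which redraws one layer of units at a time given the others.

For a Restricted Boltzmann Machine (RBM) with weight matrix $W$, Tosh (2016) proved that logarithmically many steps suffice when $\|W\|_1\|W^T\|_1$ stays below $4$. Here $\|\cdot\|_1$ is the largest absolute column sum. That paper also points to a second source of tractability, the sign of the weights. With nonnegative weights and nonnegative biases, the partition function can be approximated efficiently however large the weights are (Jerrum & Sinclair, 1993). With nonnegative weights and arbitrary biases, the problem is as hard as #BIS, the problem of approximately counting independent sets in bipartite graphs (Goldberg & Jerrum, 2007). Tosh asks for the boundary between the easy and hard cases.

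We determine that boundary, in terms of the biases of the layers, when the weights are arbitrary nonnegative numbers. The answer is a single inequality, and it applies equally to interactions among more than two units.

### 1.1. Higher-Order Boltzmann Machines

For $x\in\{0,1\}^n$ and $A\subseteq[n]$, write $x_A=\prod_{i\in A}x_i$. A *positive machine of order at most $k$* consists of biases $a_1,\dots,a_n\in\mathbb R$ and a polynomial

$$P(x)=\sum_{A\in\mathcal A}w_Ax_A,\qquad w_A>0,\quad 1\le|A|\le k.$$

The sets in $\mathcal A$ are its *interactions*. Let $\sigma(t)=1/(1+e^{-t})$, and let $\mu$ be the product distribution with $\mu(x_i=1)=\sigma(a_i)$. The Gibbs distribution is

$$\pi(x)=\frac{\mu(x)e^{P(x)}}{Z},\qquad Z=\mathbb E_\mu e^{P}.$$

The usual partition function is $Z\prod_i(1+e^{a_i})$.

A machine has *profile* $\mathbf b=(b_1,\dots,b_k)$ if its units form $k$ layers, all units in layer $l$ have bias $b_l$, and each interaction contains exactly one unit from each layer. The case $k=2$ is an RBM. Higher orders were introduced by Sejnowski (1986), and $k=3$ gives the architecture of gated RBMs (Memisevic & Hinton, 2010).

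For $a\in\mathbb R$, let $q(a)\in(0,1)$ be the unique solution of

$$a=\log\frac{1-q}{q}-\frac1{1-q}.\tag{1}$$

The function $q$ is decreasing, with $q(-2)=1/2$ and $q(0)\approx0.2178$. We define the *load* of a machine as

$$\rho=\max_{A\in\mathcal A}\ \sum_{i\in A}q(a_i),$$

with $\rho=0$ if there are no interactions. The load depends neither on the sizes of the weights nor on how many interactions contain a given unit.

### 1.2. High-level Overview

Our upper bounds treat $k$ and a lower bound on the biases as constants.

Section 3 shows that the sampler mixes in $O(\log n)$ steps when $\rho$ is at most a constant below $1$, and in polynomially many steps whenever $\rho\le1$. We apply this to RBMs, Deep Boltzmann Machines and higher-order machines.

Section 4 concerns rare events. When $\rho\le1$, the Chernoff bound on $\mu(P\ge\theta)$ is correct up to a polynomial factor for every $\theta$. The factor is $O(n)$ when $\rho$ is at most a constant below $1$.

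Section 5 shows that both conclusions fail exponentially for every profile with $\sum_l q(b_l)>1$.

Section 6 shows that the same threshold is computational. At or below it, $Z$ and $\mu(P\ge\theta)$ can be approximated to small relative error in polynomial time. Above it, for rational profiles, the first problem is #BIS-hard and the second is NP-hard. With zero biases, the threshold falls between orders four and five.

### 1.3. Related Work

The closest work concerns pairwise interactions with one common bound on the biases. For a fixed edge weight $w>0$, Guo and Lu (2018) approximate the partition function when the biases exceed $-w/(1-e^{-w/2})$ by a fixed margin. Liu et al. (2014) prove #BIS-hardness that matches this up to an integrality gap, and Feng et al. (2026b) study faster algorithms. The Guo–Lu bound tends to $-2$ as $w\to0$, so the point $(-2,-2)$ of our boundary is implicit in this literature. For a fixed $w$ it allows lower biases than ours, which must hold for all weights at once.

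Feng et al. (2026a) prove polylogarithmic mixing of the alternating sampler for RBMs with nonnegative biases whose nonzero weights are at least a constant $c>0$. Their result extends to biases above $-c/2$. They conjecture that, for nonnegative biases, the restriction on the weights is unnecessary, and Corollary 6 includes this. Kwon et al. (2024) locate a mixing transition for a one-parameter RBM, and Corollary 7 shows that their critical point also lies on our boundary. Spectral criteria such as that of Guo et al. (2026) allow mixed signs but limit the interaction strength.

For higher orders, Bhamidi et al. (2011) analyze mixing in exponential random graph models on the complete graph. The constant in Corollary 9 appears there as a mean-field critical point (Radin & Yin, 2013), and also in large deviations for subgraph counts (Lubetzky & Zhao, 2015). For linear $P$ and uniform $\mu$, approximating $\mu(P\ge\theta)$ amounts to counting knapsack solutions (Morris & Sinclair, 2004). We know of no earlier exact threshold for unequal layer biases, for arbitrary positive machines of higher order, or for approximating the tails of nonlinear polynomials.

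Several of our tools are borrowed.

- Lemma 4 uses a recursion in the spirit of Weitz (2006). The quantity it tracks corresponds to the potential function of Guo and Lu.
- Lemma 5 uses the field dynamics of Chen et al. (2021), in the localization form of Chen and Eldan (2022). It treats the critical case by integrating along that process, as Chen et al. (2025) do. Feng and Yang (2025) previously combined field dynamics with monotonicity. We apply the process to covariances of increasing functions, in place of variance or entropy.
- Monotone densities are used as in Peres and Winkler (2013) and Fill and Kahn (2013).
- The reductions use two-phase gadgets, following Sly (2010), Cai et al. (2016) and Galanis et al. (2024). The idea that a global constraint makes a ferromagnetic problem NP-hard comes from Carlson et al. (2022).

## 2. Preliminaries and Notation

Fix $k\ge2$ and $B\ge0$, and put $p=\sigma(-B)$. From now on, *machine* means a positive machine of order at most $k$ with all biases at least $-B$. Each unit is therefore on with probability at least $p$, given any assignment to the others. We write $q_i=q(a_i)$ and $q(S)=\sum_{i\in S}q_i$. Expectations and covariances are under $\pi$ unless marked otherwise. Constant terms may be added to $P$ without affecting $\pi$.

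Partition the units into blocks so that no interaction contains two units of the same block. One step of the *alternating Gibbs sampler* resamples the blocks in a fixed order. Units within a block are conditionally independent, so a step is equivalent to updating every unit once in a fixed order. Our upper bounds hold for every such order. If $Q$ is the transition matrix, the mixing rate is

$$\tau(\epsilon)=\min\{t:\max_x\|Q^t(x,\cdot)-\pi\|_{TV}<\epsilon\}.$$

Let $x_{-i}$ denote the units other than $i$, and let $Q_if=\mathbb E[f\mid x_{-i}]$. This operator is self-adjoint in $L^2(\pi)$. Updating unit $i$ changes a distribution with density $f$ relative to $\pi$ into one with density $Q_if$. We set

$$\mathcal E_i(f)=\mathbb E\,\mathrm{Cov}(f,x_i\mid x_{-i})=\mathrm{Cov}(f,x_i)-\mathrm{Cov}(f,Q_ix_i).$$

### 2.1. Monotonicity

A function is *increasing* if it is nondecreasing in each coordinate.

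**Lemma 1.** *Let $f$ and $g$ be increasing.*

*(a) $\mathrm{Cov}(f,g)\ge0$, also after fixing the values of any units. The conditional expectation of $f$ is increasing in the fixed values.*

*(b) $Z\cdot\mathrm{Cov}(f,g)$ does not decrease when a term $wx_S$ with $w\ge0$ is added to $P$.*

*Proof.* Monomials are supermodular, so the FKG inequality (Fortuin et al., 1971) gives $\mathrm{Cov}(f,g)\ge0$. Fixing units leaves a positive machine. Taking $g=x_i$ in such a machine gives the last claim in (a).

For (b), let $Z'$ be the new partition function. Since $e^{wx_S}=1+(e^w-1)x_S$, the new distribution is a mixture of $\pi$, with weight $Z/Z'$, and $\pi(\cdot\mid x_S=1)$. By (a), every term in the law of total covariance for this mixture is nonnegative. One of those terms is $(Z/Z')\mathrm{Cov}(f,g)$. □

We often use (a) in the following form: if $f$ and $g'-g$ are increasing, then $\mathrm{Cov}(f,g)\le\mathrm{Cov}(f,g')$.

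### 2.2. The Function $q$

For $m\in(0,1)$, define

$$H_a(m)=\log\frac m{1-m}-a,\qquad \eta_a(m)=(1-m)H_a(m).$$

Thus $H_a(m)$ is the input that gives a unit of bias $a$ the mean $m$.

**Lemma 2.** *(a) The function $\eta_a$ increases strictly up to $m=1-q(a)$ and decreases strictly afterwards. At that point, $mH_a(m)=1$ and $\eta_a(m)=q(a)/(1-q(a))$.*

*(b) If $a\ge-B$ and $t\ge0$, then $q(a+t)\le e^{-p^2t}q(a)$.*

*Proof.* The derivative $\eta_a'(m)=1/m-H_a(m)$ is strictly decreasing, and by (1) it vanishes at $1-q(a)$. This proves (a). It also shows that $H_a(1-q(a))>0$, so $1-q(a)>\sigma(a)$. Differentiating (1) gives $(\log q)'=-(1-q)^2$, which is at most $-p^2$ on $[-B,\infty)$. □

## 3. Upper Bounds

**Theorem 3.** *There is a constant $C=C(k,B)\ge1$ with the following property. For a machine with load $\rho\le1$, put*

$$K=C\min\Big\{n,\frac1{1-\rho}\Big\}^{C}.$$

*Then the alternating Gibbs sampler satisfies*

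$$\tau(\epsilon)\le2+K\log\frac{k^2n^k}{\epsilon}.$$

*Moreover, every function $g$ satisfies*

$$\mathrm{Var}(g)\le K\sum_i\mathbb E\,\mathrm{Var}(g\mid x_{-i}).\tag{2}$$

The load enters through the next lemma. It says that conditioning a few units to be on raises the mean of $P$ by a bounded amount, whatever the weights.

**Lemma 4.** *If the load is at most $\rho<1$, then for every $S\subseteq[n]$,*

$$\mathrm{Cov}(P,x_S)\le\frac{q(S)}{1-\rho}\,\mathbb E x_S.$$

*Proof.* Replace $P$ by $\beta P$, and let $\partial$ denote the derivative in $\beta$ at $\beta=1$. The claim is that $\partial\log\mathbb Ex_S\le q(S)/(1-\rho)$. It is trivial for $S=\emptyset$, and we use induction on the number of units.

Choose $j\in S$ and write $P=P_0+x_jP_1$, where $P_0$ and $P_1$ do not involve $x_j$. For $t\in[0,1]$, let $\mathbb E_t$ and $Z_t$ refer to the machine on $[n]\setminus\{j\}$ with polynomial $\beta(P_0+tP_1)$. Its load is at most $\rho$. Writing $m=\mathbb Ex_j$ and $H=H_{a_j}(m)$, we have

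$$H=\log\frac{Z_1}{Z_0}=\beta\sum_{A\ni j}w_A\int_0^1\mathbb E_t\,x_{A\setminus\{j\}}\,dt.$$

Every set in this sum has $q(A\setminus\{j\})\le\rho-q_j$. The induction hypothesis therefore gives

$$\partial H\le H+\frac{\rho-q_j}{1-\rho}H=\frac{1-q_j}{1-\rho}H.$$

By Lemma 2(a),

$$\partial\log m=(1-m)\,\partial H\le\frac{1-q_j}{1-\rho}\,\eta_{a_j}(m)\le\frac{q_j}{1-\rho}.$$

Finally, $\mathbb Ex_S=m\cdot\mathbb E_1x_{S\setminus\{j\}}$, and the induction hypothesis applies to the second factor. □

To pass to the dynamics we use a weighted Hamming distance. Put

$$\bar w_A=\min(w_A,1),\qquad D_i=\sum_{A\ni i}\bar w_A,\qquad L(x)=\sum_iD_ix_i.$$

We also need $L_i(x)=\sum_{A\ni i}\bar w_A\sum_{j\in A\setminus\{i\}}x_j$. Since $kL-\sum_iL_i$ is increasing,

$$\sum_i\mathrm{Cov}(f,L_i)\le k\,\mathrm{Cov}(f,L)\qquad\text{for increasing }f.\tag{3}$$

**Lemma 5.** *The constant $C$ in the definition of $K$ can be chosen so that, if $\rho\le1$, every increasing $f$ satisfies*

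$$\mathrm{Cov}(f,L)\le K\sum_iD_i\,\mathcal E_i(f).$$

The appendix contains the proof. The inequality can be checked directly once all biases are large. Revealing each unit that is off at a random time raises the biases of the remaining units, and Lemma 4 limits how much covariance is lost along the way.

*Proof of Theorem 3.* Run the chain from all initial states at once, using a common uniform random variable for each update. This coupling preserves order. The total variation distance is thus at most $\Pr(X\ne Y)$, where $X$ starts at $\mathbf 1$ and $Y$ starts at $\mathbf 0$.

Let $f$ be the density of $X$ minus the density of $Y$. It is increasing initially, and by Lemma 1(a) it stays so. At all times,

$$\Pr(X_i\ne Y_i)=\mathrm{Cov}(f,x_i).$$

For increasing $g$, no update increases $\mathrm{Cov}(f,g)$, because

$$\mathrm{Cov}(f,g)-\mathrm{Cov}(Q_if,g)=\mathbb E\,\mathrm{Cov}(f,g\mid x_{-i})\ge0.$$

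Write $f$, $f'$ and $f''$ for this function at the start of a step, just before unit $i$ is updated, and at the end of the step. Since $Q_ix_i$ is increasing,

$$\mathrm{Cov}(f'',x_i)\le\mathrm{Cov}(f',Q_ix_i)\le\mathrm{Cov}(f,Q_ix_i)=\mathrm{Cov}(f,x_i)-\mathcal E_i(f).\tag{4}$$

Multiplying by $D_i$, summing and applying Lemma 5 gives

$$\mathrm{Cov}(f'',L)\le(1-1/K)\,\mathrm{Cov}(f,L).$$

The initial value of $\mathrm{Cov}(f,L)$ is $\sum_iD_i\le kn^k$.

Turning on a unit $j\ne i$ raises $Q_ix_i$ by at most $\min\{1,\sum_{A\ni i,j}w_A\}\le\sum_{A\ni i,j}\bar w_A$. Hence $L_i-Q_ix_i$ is increasing, and (3) and (4) give $\sum_i\mathrm{Cov}(f'',x_i)\le k\,\mathrm{Cov}(f,L)$. After $t+1$ steps, therefore,

$$\Pr(X\ne Y)\le k^2n^k(1-1/K)^t.$$

This proves the mixing bound.

For (2), apply the same coupling to the reversible chain $\bar Q=\frac1n\sum_iQ_i$. For increasing $f$,

$$\mathrm{Cov}(\bar Qf,L)=\mathrm{Cov}(f,L)-\frac1n\sum_iD_i\mathcal E_i(f)\le\Big(1-\frac1{nK}\Big)\mathrm{Cov}(f,L).$$

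A unit with $D_i=0$ lies in no interaction, so it agrees in $X$ and $Y$ after its first update. The total variation distance of $\bar Q^t$ from $\pi$ is thus at most $(1-1/(nK))^t$ times a factor independent of $t$. It follows that $\bar Q$ has spectral gap at least $1/(nK)$, which is (2). □

### 3.1. Restricted Boltzmann Machines

**Corollary 6.** *Fix $b_1$ and $b_2$. Consider RBMs with $n$ units, nonnegative weights, visible biases at least $b_1$ and hidden biases at least $b_2$. If $q(b_1)+q(b_2)<1$, then $\tau(\epsilon)=O(\log(n/\epsilon))$. If $q(b_1)+q(b_2)=1$, then $\tau(\epsilon)\le n^{O(1)}\log(2/\epsilon)$.*

A large bias on one layer thus compensates for a very negative bias on the other. By (1), $q(0)+q(-c)=1$ exactly when $c$ equals

$$c_*=\frac1{q(0)(1-q(0))}\approx5.87.$$

This yields a criterion for negative weights that uses only one of the two norms in Tosh's condition.

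**Corollary 7.** *Fix $c<c_*$. Every RBM with zero biases, nonpositive weights and $\min(\|W\|_1,\|W^T\|_1)\le c$ has $\tau(\epsilon)=O(\log(n/\epsilon))$.*

*Proof.* By symmetry, assume that $\sum_j|W_{ij}|\le c$ for every visible unit $i$. Replace each hidden unit $h_j$ by $1-h_j$, which only relabels the states of the sampler. The new RBM has weights $|W_{ij}|$, zero hidden biases and visible biases at least $-c$. Corollary 6 applies. □

Kwon et al. (2024) consider $N$ units per layer with all weights equal to $-c/N$. They show that mixing changes from logarithmic to exponential at this same value of $c$. Corollary 7 extends the logarithmic side to all nonpositive weight matrices.

### 3.2. Deep Boltzmann Machines

In a Deep Boltzmann Machine only consecutive layers interact, so the load can be read off one pair of layers at a time.

**Corollary 8.** *Fix $\delta>0$. Suppose a Deep Boltzmann Machine has nonnegative weights, the biases in layer $l$ are at least $b_l\ge-B$, and $q(b_l)+q(b_{l+1})\le1-\delta$ for all $l$. Then the sampler that alternates between odd and even layers has $\tau(\epsilon)=O(\log(n/\epsilon))$, with a constant independent of the depth.*

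### 3.3. Higher Orders

Solving $q(b)=1/k$ gives the condition for a common lower bound on the biases.

**Corollary 9.** *Fix $b>\log(k-1)-\frac k{k-1}$. Every positive machine of order at most $k$ with all biases at least $b$ has $\tau(\epsilon)=O(\log(2n/\epsilon))$. In particular, this holds for zero biases when $k\le4$.*

## 4. Upper Tails

Rescaling $P$ does not change the load. Theorem 3 therefore holds, with the same $K$, for all the distributions

$$\pi_\beta=\frac{\mu\, e^{\beta P}}{Z_\beta},\qquad Z_\beta=\mathbb E_\mu e^{\beta P},\qquad\beta>0.$$

This uniformity has a consequence for the product distribution itself. Let $S_\theta=\{x:P(x)\ge\theta\}$, and write the Chernoff bound on its probability as

$$\mathrm{Ch}(\theta)=\inf_{\beta\ge0}Z_\beta e^{-\beta\theta}.$$

**Theorem 10.** *If the load is at most $1$ and $K$ is as in Theorem 3, then for every $\theta$,*

$$\frac{\mathrm{Ch}(\theta)}{4e^BKn}\le\mu(S_\theta)\le\mathrm{Ch}(\theta).$$

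*Proof.* The upper bound is Markov's inequality. For the lower bound, apply (2) under $\pi_\beta$ to the indicator of $S_\theta$, which is increasing. The $i$th term on the right is a sum over pairs $x\notin S_\theta$, $x'\in S_\theta$, where $x'$ is $x$ with unit $i$ turned on. Such a pair contributes

$$\frac{\pi_\beta(x)\pi_\beta(x')}{\pi_\beta(x)+\pi_\beta(x')}\le\pi_\beta(x)\le\frac{e^B\mu(x')\,e^{\beta\theta}}{Z_\beta}.$$

Summing over pairs and over $i$ gives

$$\pi_\beta(S_\theta)\big(1-\pi_\beta(S_\theta)\big)\le e^BKn\cdot\frac{\mu(S_\theta)}{Z_\beta e^{-\beta\theta}}.\tag{5}$$

If $S_\theta$ is empty then $\mathrm{Ch}(\theta)=0$. If $\mu(S_\theta)\ge1/2$, the claim follows from $\mathrm{Ch}(\theta)\le1$. Otherwise $\pi_\beta(S_\theta)$ starts below $1/2$ and tends to $1$ as $\beta\to\infty$. Use (5) at a value of $\beta$ where it equals $1/2$. □

## 5. Lower Bounds

Fix a profile $\mathbf b$ with $\sum_lq(b_l)>1$. Constants in this section depend only on $\mathbf b$.

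Take $N$ units in each layer, and give weight $\beta/N^{k-1}$ to every set with one unit from each layer. If $m_l$ is the fraction of layer $l$ that is on, then $P=\beta Nu(m)$, where $u(m)=m_1\cdots m_k$. Define

$$\Psi_\beta(m)=\beta u(m)-\sum_l\Big[m_l\log\frac{m_l}{\sigma(b_l)}+(1-m_l)\log\frac{1-m_l}{1-\sigma(b_l)}\Big].$$

The usual bounds on binomial probabilities give, for every attainable $m$,

$$(N+1)^{-k}e^{N\Psi_\beta(m)}\le\mu(m)\,e^{\beta Nu(m)}\le e^{N\Psi_\beta(m)}.\tag{6}$$

The appendix shows that two phases coexist at a suitable value of $\beta$.

**Lemma 11.** *There is $\beta_*>0$ such that $\Psi_{\beta_*}$ has exactly two maximizers $m^{(0)},m^{(1)}$ on $[0,1]^k$. They are interior, they satisfy $m^{(0)}_l<m^{(1)}_l$ for all $l$, and the Hessian is negative definite at both.*

We call the machine with $\beta=\beta_*$ the *gadget*, and write $\pi_*$ and $Z_*$ for its distribution and partition function. Put $\Psi=\Psi_{\beta_*}$, $\Psi_*=\max\Psi$ and $u_y=u(m^{(y)})$, and fix a rational $\bar u\in(u_0,u_1)$. The *phase* of $m$ is $y=1$ if $u(m)>\bar u$, and $y=0$ otherwise. Let $d(m)=\|m-m^{(y)}\|$.

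By Lemma 11 and compactness, there are $c,c'>0$ with

$$c\,d(m)^2\le\Psi_*-\Psi(m)\le c'\,d(m)^2.\tag{7}$$

Together with (6), this gives for $y\in\{0,1\}$ and $\zeta>0$

$$z_y:=\pi_*(\text{phase }y)\ge N^{-O(1)},\qquad\pi_*(d\ge\zeta)\le N^{O(1)}e^{-cN\zeta^2}.\tag{8}$$

**Theorem 12.** *If $\sum_lq(b_l)>1$, there are positive machines of profile $\mathbf b$ with $n=kN$ units such that*

*(a) the alternating Gibbs sampler has $\tau(1/4)\ge e^{\Omega(n)}$, and*

*(b) $0<\mu(S_\theta)\le e^{-\Omega(n)}\,\mathrm{Ch}(\theta)$ for some $\theta$.*

*Proof.* We use the gadget. For a small constant $\zeta>0$, (8) shows that the set $\Gamma_0=\{|u-\bar u|\le\zeta\}$ has probability $e^{-\Omega(N)}$.

(a) Start the sampler from $\pi_*$ and carry out one step, a unit at a time. Every intermediate state has distribution $\pi_*$, and each update changes $u$ by at most $1/N$. A change of phase thus requires a visit to $\Gamma_0$, which has probability $e^{-\Omega(N)}$. Now apply the bottleneck bound

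$$\tau(1/4)\ge\frac{\pi_*(S)}{4\Pr(X_0\in S,\ X_1\notin S)}\qquad\text{for }\pi_*(S)\le\tfrac12$$

(Levin et al., 2008, Theorem 7.3), with $S$ the less likely phase.

(b) Take $\theta=\beta_*N\bar u$. We have $e^{\lambda(P-\theta)}\ge e^{P-\theta}$ on phase $1$ if $\lambda\ge1$, and on phase $0$ if $0\le\lambda\le1$. Hence $\mathrm{Ch}(\theta)\ge Z_*e^{-\theta}\min(z_0,z_1)$. On the other hand,

$$\mu(S_\theta)=Z_*e^{-\theta}\,\mathbb E_{\pi_*}\big[e^{-(P-\theta)}\mathbf 1_{S_\theta}\big]\le Z_*e^{-\theta}\big(\pi_*(\Gamma_0)+e^{-\beta_*N\zeta}\big).$$

The claim follows from (8). □

## 6. Complexity of Positive Machines

Slow mixing of one chain does not rule out other algorithms, so we consider the underlying counting problems. All numbers in an instance are rationals written in binary.

**Name:** #POSITIVE
**Instance:** A positive machine.
**Output:** The partition function $Z$.

**Name:** #TAIL
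**Instance:** A positive machine and a threshold $\theta$.
**Output:** The probability $\mu(P\ge\theta)$.

A *fully polynomial randomized approximation scheme* (FPRAS) returns the answer within a factor $e^{\pm\epsilon}$ with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$. A positive answer may be represented by its logarithm. Hardness for #BIS refers to the approximation-preserving reductions of Dyer et al. (2004).

**Theorem 13.** *For fixed $k$ and $B$, both #POSITIVE and #TAIL have an FPRAS on machines of load at most $1$.*

For #TAIL, the algorithm is importance sampling from a suitable $\pi_\beta$, and (5) bounds the number of samples it needs.

**Theorem 14.** *Fix a rational profile $\mathbf b$ with $\sum_lq(b_l)>1$. On positive machines of profile $\mathbf b$,*

*(a) #POSITIVE is #BIS-hard, and*

*(b) #TAIL is NP-hard to approximate, even within a factor $e^{\sqrt n}$.*

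Both reductions place a gadget at each vertex of a graph and couple the gadgets weakly along the edges. In (a), the phases encode independent sets. In (b), the threshold $\theta$ fixes how many gadgets are in phase $1$, and the tail probability then reveals the densest subgraph of that size. The proofs of both theorems are in the appendix.

Since $4q(0)<1<5q(0)$, zero biases give a purely combinatorial statement.

**Corollary 15.** *Given a hypergraph with nonnegative edge weights and edges of size at most $k$, consider counting the vertex sets that contain edges of total weight at least $\theta$. This problem has an FPRAS for $k\le4$. For every fixed $k\ge5$ it has none, unless $\mathrm{NP}=\mathrm{RP}$.*

Theorem 14 also bears on Theorem 17(i) of Tosh (2016), which asserts an efficient algorithm for RBMs with nonnegative weights and biases of one common sign. For negative biases this would give an FPRAS for #BIS, as the profile $(-3,-3)$ shows. The Jerrum–Sinclair algorithm needs a common sign after the change to $\pm1$ spins, where the field on unit $i$ is $a_i/2+\sum_jW_{ij}/4$. Nonnegative biases guarantee this, but negative biases do not.

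Our hard instances use polynomially small weights. The exact higher-order threshold for weights bounded away from zero remains open. So does the corresponding question for softmax units, where the monotonicity that we rely on is absent.

## Appendix: Proof Details

### Proofs from Section 3

The proof of Lemma 5 uses the truncated polynomial $F=\sum_A\bar w_Ax_A$ and three auxiliary lemmas. The first compares $F$ with $L$.

**Lemma 16.** *Let $C_1=kp^{-k}$. For increasing $f$,*

$$\mathrm{Cov}(f,F)\le\mathrm{Cov}(f,L)\le C_1\,\mathrm{Cov}(f,F).$$

*Proof.* The first inequality holds because $L-F=\sum_A\bar w_A(\sum_{i\in A}x_i-x_A)$ is increasing. For the second, let $i\in A$. Conditioning on $x_i$ and using Lemma 1(a),

$$\mathrm{Cov}(f,x_A)\ge\mathrm{Cov}\big(f,\mathbb E[x_A\mid x_i]\big)=\mathbb E[x_A\mid x_i=1]\,\mathrm{Cov}(f,x_i)\ge p^k\,\mathrm{Cov}(f,x_i).$$

Multiply by $\bar w_A$ and sum over $A$ and $i\in A$. □

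The second bounds the effect of one unit on $F$.

**Lemma 17.** *If the load is at most $\rho\le1$, then for every unit $j$,*

$$\mathbb E[F\mid x_j=1]-\mathbb E[F\mid x_j=0]\le D_j\min\Big\{\frac1{1-\rho},\frac np\Big\}.$$

*Proof.* In any machine,

$$\mathbb EP=\log Z+\mathrm{KL}(\pi\|\mu)\ge\log Z\ge P(\mathbf 1)-n\log(1/p).$$

Since $\mathrm{Cov}(P,x_S)\le(P(\mathbf 1)-\mathbb EP)\,\mathbb Ex_S$, this and Lemma 4 give

$$\mathrm{Cov}(P,x_S)\le M\,\mathbb Ex_S\quad\text{whenever }q(S)\le\rho,\qquad M=\min\Big\{\frac\rho{1-\rho},\ n\log\frac1p\Big\}.\tag{9}$$

The bound holds in every machine with at most $n$ units and load at most $\rho$.

Write $P=P_0+x_jP_1$ and $F=F_0+x_jF_1$ as before. We have $F_1\le D_j$, and $P_0-F_0$ is increasing. The difference in the lemma is therefore at most

$$D_j+\mathbb E[P_0\mid x_j=1]-\mathbb E[P_0\mid x_j=0].$$

The two conditional distributions are the machines on $[n]\setminus\{j\}$ with polynomials $P_0+P_1$ and $P_0$. Pass from the second to the first by adding the terms $w_Ax_S$, where $A\ni j$ and $S=A\setminus\{j\}$, one at a time.

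Let $\widetilde P$ be the polynomial before one such addition, and let $y$ be the mean of $x_S$ in that machine. As $\widetilde P-P_0$ is increasing, (9) gives $\mathrm{Cov}(P_0,x_S)\le My$ there. The addition thus raises the mean of $P_0$ by

$$\frac{(e^{w_A}-1)\,\mathrm{Cov}(P_0,x_S)}{1+(e^{w_A}-1)y}\le M\,\frac{(e^{w_A}-1)y}{1+(e^{w_A}-1)y}\le M(1-e^{-w_A})\le M\bar w_A.$$

The total is at most $(1+M)D_j$, and $1+M\le\min\{1/(1-\rho),\,n/p\}$. □

The third is Lemma 5 for large biases.

**Lemma 18.** *If all biases are at least $\log(8k)$, then $\mathrm{Cov}(f,L)\le2\sum_iD_i\mathcal E_i(f)$ for every increasing $f$.*

*Proof.* Fix $i$ with $D_i>0$, and let $g=Q_if$. This is an increasing function of $x_{-i}$, and

$$\mathrm{Cov}(f,x_i)=\mathcal E_i(f)+\mathrm{Cov}(g,x_i).\tag{10}$$

Write $P=P_0+x_iP_1$ and $F=F_0+x_iF_1$, and let $T=\max\{1,\max_{A\ni i}w_A\}$. For $t\in[0,T]$, let a subscript $t$ refer to the machine on $[n]\setminus\{i\}$ with polynomial

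$$P_0+\sum_{A\ni i}\min(t\bar w_A,w_A)\,x_{A\setminus\{i\}}.$$

The values $t=0$ and $t=T$ give $\pi$ conditioned on $x_i=0$ and on $x_i=1$. Except at finitely many $t$, the two parts of Lemma 1 give

$$\frac d{dt}\mathbb E_tg\le\mathrm{Cov}_t(g,F_1)\le\frac{Z_T}{Z_t}\,\mathrm{Cov}_T(g,F_1).$$

Let $m=\mathbb Ex_i$. Then $(1-m)Z_T=e^{-a_i}mZ_0\le Z_0/(8k)$, so

$$\mathrm{Cov}(g,x_i)=m(1-m)(\mathbb E_Tg-\mathbb E_0g)\le\frac1{8k}\,m\,\mathrm{Cov}_T(g,F_1)\int_0^T\frac{Z_0}{Z_t}\,dt.\tag{11}$$

We bound the covariance and the integral in turn. Conditioning on $x_i$ and dropping nonnegative terms,

$$m\,\mathrm{Cov}_T(g,F_1)\le\mathrm{Cov}(g,F_1)=\mathrm{Cov}(f,F_1)\le\mathrm{Cov}(f,L_i).$$

The equality holds because $F_1$ does not involve $x_i$. The last step holds because $L_i-F_1$ is increasing.

Each unit is off with probability at most $1/(8k)$, so $\mathbb E_0x_{A\setminus\{i\}}\ge1/2$. By Jensen's inequality,

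$$\frac{Z_t}{Z_0}\ge\exp\Big(\frac12\sum_{A\ni i}\min(t\bar w_A,w_A)\Big).$$

The sum equals $tD_i$ for $t\le1$. For $1<t\le T$ it is at least $D_i+t-1$, since the heaviest interaction contributes $t$. Hence

$$D_i\int_0^T\frac{Z_0}{Z_t}\,dt\le2+2D_ie^{-D_i/2}\le4.$$

Now (11) gives $D_i\,\mathrm{Cov}(g,x_i)\le\mathrm{Cov}(f,L_i)/(2k)$. Multiply (10) by $D_i$, sum over $i$ and use (3) to obtain

$$\mathrm{Cov}(f,L)\le\sum_iD_i\mathcal E_i(f)+\tfrac12\mathrm{Cov}(f,L).\qquad\square$$

*Proof of Lemma 5.* Draw $X\sim\pi$, and give each unit an independent exponential clock of rate $1$. Let $R_t$ be the set of units $i$ with $X_i=0$ whose clocks have rung by time $t$. Given $(R_s)_{s\le t}$, the distribution of $X$ is

$$\nu_t(x)\ \propto\ \pi(x)\,\mathbf 1[x_i=0\text{ for all }i\in R_t]\prod_{i\notin R_t}e^{-t(1-x_i)}.$$

This is the machine obtained by deleting $R_t$ and all interactions that meet it, and raising the remaining biases by $t$. By Lemma 2(b), its load is at most $\rho e^{-p^2t}$. Its truncated polynomial is the restriction of $F$, and its weighted degrees satisfy $D_j^{(t)}\le D_j$.

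Define $\phi(t)=\mathbb E\,\mathrm{Cov}_{\nu_t}(f,F)\ge0$, where the outer expectation is over $R_t$. For any $g$, the process $M_t^g=\mathbb E_{\nu_t}g$ is a bounded martingale that is smooth between jumps. A unit $j\notin R_t$ joins $R_t$ at rate $\nu_t(x_j=0)$, and $M^g_t$ then drops by

$$\Delta_jg=\mathbb E_{\nu_t}g-\mathbb E_{\nu_t}[g\mid x_j=0].$$

We have $\phi(t)=\mathbb E_\pi[fF]-\mathbb E[M_t^fM_t^F]$ and $\nu_t(x_j=0)\,\Delta_jf=\mathrm{Cov}_{\nu_t}(f,x_j)$. The covariation of the two martingales is the sum of the products of their jumps, so

$$-\phi'(t)=\mathbb E\sum_{j\notin R_t}\mathrm{Cov}_{\nu_t}(f,x_j)\,\Delta_jF.$$

Each covariance here is nonnegative. Lemma 17, applied to $\nu_t$, gives

$$\Delta_jF\le\chi(t)D_j^{(t)},\qquad\chi(t)=\min\Big\{\frac1{1-\rho e^{-p^2t}},\ \frac np\Big\}.$$

Lemma 16, also applied to $\nu_t$, then gives $-\phi'(t)\le C_1\chi(t)\phi(t)$. With $t_*=B+\log(8k)$, it follows that

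$$\mathrm{Cov}(f,L)\le C_1\phi(0)\le C_1\exp\Big(C_1\int_0^{t_*}\chi\Big)\phi(t_*).\tag{12}$$

Let $\delta=\max\{1-\rho,1/n\}$. Then $\chi(t)\le1/(p\delta)$, and also $\chi(t)\le1/(1-e^{-p^2t})\le1+1/(p^2t)$. Splitting the integral at $\delta$ gives

$$\int_0^{t_*}\chi\le\frac1p+t_*+\frac1{p^2}\log\frac{t_*}\delta.\tag{13}$$

At time $t_*$ all biases are at least $\log(8k)$. Lemmas 16 and 18 therefore give

$$\phi(t_*)\le2\sum_iD_i\,\mathbb E\big[\mathcal E_i^{\nu_{t_*}}(f)\big].$$

Here $\mathcal E_i^\nu$ is $\mathcal E_i$ computed under $\nu$. Writing $x^0,x^1$ for the two completions of $x_{-i}$, and taking $0/0=0$,

$$\mathcal E_i^\nu(f)=\sum_{x_{-i}}\frac{\nu(x^0)\nu(x^1)}{\nu(x^0)+\nu(x^1)}\big(f(x^1)-f(x^0)\big).$$

Because $f$ is increasing, this is concave in $\nu$. Since $\mathbb E\nu_{t_*}=\pi$, Jensen's inequality gives $\phi(t_*)\le2\sum_iD_i\mathcal E_i(f)$. Together with (12) and (13), this proves the lemma with $K=C\delta^{-C}$ for a suitable $C=C(k,B)$. □

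### Proofs from Section 5

*Proof of Lemma 11.* For $\beta>0$,

$$\partial_l\Psi_\beta=\frac{\beta u(m)}{m_l}-H_{b_l}(m_l).$$

The second term diverges at the boundary and points inward, so all maximizers are interior. A critical point satisfies $m_lH_{b_l}(m_l)=s$ for every $l$, where $s=\beta u(m)>0$.

The map $m\mapsto mH_{b_l}(m)$ is an increasing bijection from $(\sigma(b_l),1)$ to $(0,\infty)$. Let $m_l(s)$ be its inverse. All critical points thus lie on one curve $m(s)$, which increases in every coordinate. They occur where $\hat\beta(s):=s/u(m(s))$ equals $\beta$.

Write $\eta_l=\eta_{b_l}(m_l(s))$. Differentiation gives $d\log m_l/d\log s=\eta_l/(1+\eta_l)$, and hence

$$\frac{d\log\hat\beta}{d\log s}=1-r(s),\qquad r(s)=\sum_l\frac{\eta_l}{1+\eta_l}.$$

By Lemma 2(a), every term of $r$ increases strictly for $s<1$ and decreases strictly for $s>1$. Moreover $r(1)=\sum_lq(b_l)>1$, and $r(s)\to0$ as $s\to0$ or $s\to\infty$. So there are $s_0<1<s_1$ such that $r>1$ on $(s_0,s_1)$ and $r<1$ outside $[s_0,s_1]$. The function $\hat\beta$ rises from $0$ until $s_0$, falls until $s_1$, and then rises to infinity.

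For $\beta\in[\hat\beta(s_1),\hat\beta(s_0)]$, let $s^{(0)}\le s_0$ and $s^{(1)}\ge s_1$ be the solutions of $\hat\beta(s)=\beta$ in those two ranges. They vary continuously with $\beta$. Along the curve,

$$\frac d{ds}\Psi_\beta(m(s))=\big(\beta-\hat\beta(s)\big)\frac d{ds}u(m(s)).\tag{14}$$

Therefore $\Psi_\beta(m(s^{(1)}))-\Psi_\beta(m(s^{(0)}))$ is negative at $\beta=\hat\beta(s_1)$ and positive at $\beta=\hat\beta(s_0)$. Let $\beta_*$ be a zero strictly between these values, and put $m^{(y)}=m(s^{(y)})$. By (14), these two points are the only maximizers along the curve, and hence on $[0,1]^k$. Also $r(s^{(y)})<1$ for both.

At a critical point, the matrix with entries $m_lm_{l'}\,\partial_l\partial_{l'}\Psi$ equals

$$s\big(\mathbf 1\mathbf 1^T-\mathrm{diag}(1+1/\eta_l)\big).$$

Cauchy–Schwarz gives $(\sum_lz_l)^2\le r(s)\sum_l(1+1/\eta_l)z_l^2$ for all $z\in\mathbb R^k$. The matrix is thus negative definite when $r(s)<1$. □

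### Proofs from Section 6

*Proof of Theorem 13.* We have $Z=\mu(\mathbf 1)e^{P(\mathbf 1)}/\pi(\mathbf 1)$ and

$$\pi(\mathbf 1)=\prod_i\pi(x_i=1\mid x_1=\dots=x_{i-1}=1).$$

Each factor is at least $p$, and is a marginal of a machine with load at most $1$. By Theorem 3, each can be estimated to relative error $O(\epsilon/n)$ with high probability in polynomial time. This is an FPRAS for #POSITIVE.

For #TAIL, return $0$ if $\theta>P(\mathbf 1)$. Otherwise let $h(\beta)=\pi_\beta(S_\theta)$, which we can estimate to within $0.1$ with high probability. If the estimate of $h(0)$ is at least $0.35$, then $\mu(S_\theta)\ge1/4$, and direct sampling from $\mu$ suffices.

In the remaining case $h(0)<1/2$. Let $w_{\min}$ be the smallest weight. Every $x\notin S_\theta$ has $P(x)\le P(\mathbf 1)-w_{\min}$, so

$$1-h(\beta)\le p^{-n}e^{-\beta w_{\min}}.$$

Thus $h(\beta_{\max})>1/2$ for an explicit $\beta_{\max}=O(n/w_{\min})$.

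Bisect $[0,\beta_{\max}]$, keeping $1/2$ between the values of $h$ at the endpoints, and stop when an estimate falls in $[0.35,0.65]$. Since $|h'|\le P(\mathbf 1)$, this happens at the latest when the interval is shorter than $1/(20P(\mathbf 1))$. That takes polynomially many rounds. The resulting $\beta$ has $h(\beta)\in[1/4,3/4]$, and

$$\mu(S_\theta)=Z_\beta e^{-\beta\theta}\cdot\mathbb E_{\pi_\beta}\big[e^{-\beta(P-\theta)}\mathbf 1_{S_\theta}\big].$$

The first factor is estimated by the FPRAS above. The second is the mean of a variable in $[0,1]$, and by (5) it is at least $3/(16e^BKn)$. Polynomially many samples from $\pi_\beta$ therefore estimate it to the required relative error. □

*Proof of Theorem 14.* Both parts use the same construction. Let $G=(V,E)$ be a simple graph on $v$ vertices, with an orientation of its edges. Place a copy of the gadget at each $g\in V$, with layer fractions $m_g$, phase $y_g$ and distance $d_g=d(m_g)$. Set $P=U+P'$, where

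$$U=\beta_*N\sum_gu(m_g),\qquad P'=\sum_g\xi_g\,u(m_g)+\gamma\sum_{(g,h)\in E}m_{g,1}\,m_{h,2}\cdots m_{h,k}.$$

If $\gamma>0$ and all $|\xi_g|<\beta_*N$, this is a positive machine of profile $\mathbf b$ with $n=kNv$ units.

For $y\in\{0,1\}^V$, let $\widehat P(y)$ be the value of $P'$ when $m_g=m^{(y_g)}$ for all $g$. It is a quadratic polynomial in $y$. Because $m^{(0)}<m^{(1)}$ in every coordinate, the coefficient of $y_gy_h$ on each edge is a fixed positive multiple of $\gamma$. The coefficient of $y_g$ depends on $\xi_g$ with slope $u_1-u_0>0$. So for any $\Gamma>0$ and reals $\lambda_g$, we can choose $\gamma$ and the $\xi_g$ such that

$$\widehat P(y)=\widehat P(\mathbf 0)+\sum_g\lambda_gy_g+\Gamma\sum_{(g,h)\in E}y_gy_h.$$

With $T=\Gamma v^2+\sum_g|\lambda_g|$, this choice has $\sum_g|\xi_g|+\gamma|E|=O(T)$. Hence

$$|P'|,\ |\widehat P|=O(T),\qquad|P'-\widehat P(y)|=O\big(T\max_gd_g\big).\tag{15}$$

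Below, $T=o(N)$, so all weights are positive.

The triple $(\beta_*,m^{(0)},m^{(1)})$ solves the equations $\nabla\Psi_\beta(m^{(0)})=\nabla\Psi_\beta(m^{(1)})=0$ and $\Psi_\beta(m^{(0)})=\Psi_\beta(m^{(1)})$. Their Jacobian is invertible, since both Hessians are and $u_0\ne u_1$. Newton's method from a fixed rational starting point therefore computes the triple to any inverse-polynomial accuracy in polynomial time. The numbers $Z_*$, $z_0$ and $z_1$ are obtained by summing $(N+1)^k$ terms. Thus we can output a rational instance in which $P$, and $\theta$ in part (b), are within $1/N$ of their ideal values at every configuration.

**(a)** Let $G$ be bipartite, with edges oriented from left to right, and let $\epsilon\in(0,1)$. Call an edge $(g,h)$ *violated* if $y_g=1$ and $y_h=0$. Vectors with no violated edge correspond bijectively to independent sets: take the left vertices with $y_g=1$ and the right vertices with $y_h=0$. Choose

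$$\Gamma=v+\lceil\log(8/\epsilon)\rceil,\qquad\lambda_g=-\Gamma\,\mathrm{outdeg}(g)-\log\frac{z_1}{z_0},\qquad N=\big\lceil C_2(\Gamma v^2/\epsilon)^7\big\rceil,$$

where $C_2$ is a large constant. By (8), $T=O(\Gamma v^2+v\log N)=O(N^{1/6})$.

Let $\mathbb E_*$ denote expectation over independent gadgets, each with distribution $\pi_*$. Then $Z=Z_*^v\,\mathbb E_*e^{P'}$. By (8), all $d_g$ are at most $N^{-1/3}$ except with probability $e^{-\Omega(N^{1/3})}$. By (15), both $e^{P'}$ and $e^{\widehat P}$ always lie between $e^{-O(N^{1/6})}$ and $e^{O(N^{1/6})}$, so this exceptional event is negligible. Outside it, $|P'-\widehat P(y)|=O(N^{-1/6})$. Consequently

$$Z=\big(1+O(N^{-1/6})\big)\,(Z_*z_0)^v\,e^{\widehat P(\mathbf 0)}\sum_{y\in\{0,1\}^V}e^{-\Gamma\cdot\#\{\text{violated edges}\}}.$$

The last sum exceeds the number of independent sets, which is at least $1$, by at most $2^ve^{-\Gamma}\le\epsilon/8$. The prefactor is computable in polynomial time. An estimate of $Z$ within $e^{\pm\epsilon/4}$ thus gives the number of independent sets within $e^{\pm\epsilon}$.

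**(b)** Given a graph $G$ and an integer $1\le r\le v$, let $\mathrm{OPT}$ be the largest number of edges spanned by $r$ vertices. Computing it is NP-hard, since it decides whether $G$ has a clique of size $r$. We may assume that $v$ is large. Choose

$$N=v^{32},\qquad\Gamma=v^{24},\qquad\lambda_g=0,$$

so that $T=v^{26}$. Put

$$U_r=\beta_*N\big(ru_1+(v-r)u_0\big),\qquad\theta=U_r+\widehat P(\mathbf 0),\qquad\Lambda=vN\Psi_*-U_r.$$

For an attainable vector $\mathbf m=(m_g)_{g\in V}$, let $\Delta=N\sum_g(\Psi_*-\Psi(m_g))\ge0$. By (6),

$$\log\mu(\mathbf m)=\Lambda+(U_r-U)-\Delta+O(v\log N).\tag{16}$$

By the definition of $\theta$,

$$P-\theta=\big(P'-\widehat P(\mathbf 0)\big)-(U_r-U).\tag{17}$$

*Upper bound.* We claim that every $\mathbf m$ with $P\ge\theta-1$ satisfies

$$(U_r-U)-\Delta\le\Gamma\,(\mathrm{OPT}+o(1)).$$

We may suppose that the left side is nonnegative. Then (15) and (17) give $0\le\Delta\le U_r-U=O(T)$. By (7), every $d_g$ is $O(\sqrt{T/N})=O(v^{-3})$. It follows that

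$$\frac{U-U_r}N=\beta_*(u_1-u_0)\Big(\sum_gy_g-r\Big)+O(v^{-2}).$$

The left side is $O(v^{-6})$, so the integer $\sum_gy_g$ must equal $r$. Using (15) and (17) again,

$$U_r-U\le\widehat P(y)-\widehat P(\mathbf 0)+O(Tv^{-3})\le\Gamma\,(\mathrm{OPT}+O(1/v)).$$

This proves the claim. There are $(N+1)^{kv}=e^{o(\Gamma)}$ vectors $\mathbf m$, so (16) gives

$$\log\mu(P\ge\theta-1)\le\Lambda+\Gamma\,(\mathrm{OPT}+o(1)).$$

*Lower bound.* Let $y$ be the indicator of an optimal set of $r$ vertices. Take each $m_g$ to be an attainable point nearest to $m^{(y_g)}$, so that $U=U_r+O(v)$. Moving the first coordinate of one gadget by $1/N$ changes $U$ by $\Theta(1)$. A total move of $O(T/N)=O(v^{-6})$ can therefore arrange

$$U_r-U=\Gamma\,(\mathrm{OPT}-\tfrac14)+O(1).$$

All $d_g$ are now $O(v^{-6})$. By (7) and (15), $\Delta=o(\Gamma)$ and $P'-\widehat P(\mathbf 0)=\Gamma\,\mathrm{OPT}+o(\Gamma)$. Equation (17) shows that $P\ge\theta+1$, and (16) gives

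$$\log\mu(P\ge\theta+1)\ge\Lambda+\Gamma\,(\mathrm{OPT}-\tfrac14-o(1)).$$

The tail probability of the rounded instance lies between $\mu(P\ge\theta+1)$ and $\mu(P\ge\theta-1)$. Its logarithm is thus within $\Gamma/3$ of $\Lambda+\Gamma\,\mathrm{OPT}$. Since $\sqrt n=\sqrt k\,v^{33/2}=o(\Gamma)$, an approximation within a factor $e^{\sqrt n}$ determines the integer $\mathrm{OPT}$. □
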